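# Tight Bounds on Redundancy and Distinguishability of Product States and Quantum Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The *redundancy* $\overline R$ of a collection of classical or quantum sources is its minimax relative entropy. By Fano's inequality, it limits the number $M$ of sources in the collection that one measurement can tell apart with error $\epsilon$. We show that for product sources it also determines this number. For every collection of product states on $n$ sites of dimension $d$, and every fixed $0<\epsilon<1$,
$$\log M=\overline R\pm O_\epsilon\Big(\sqrt{\overline R\log(nd)}+1\Big).$$
The order of the remainder cannot be improved in general, and the two quantities agree to first order whenever $\overline R/\log(nd)\to\infty$. Earlier second-order Fano inequalities for product states have remainders of order $\sqrt{nd}$. At the cost of another factor $\sqrt{\log(nd)}$, we obtain Gaussian tails on both sides. For i.i.d. collections on any separable Hilbert space and $0<a<1$, we show that $\overline R=\Theta(n^a)$ exactly when $\log M=\Theta(n^a)$. Finally, we show that $n$ copies of a state of unrestricted finite dimension and unknown eigenbasis distinguish $\exp\Theta(n^{1/3})$ spectra. The leading term of this exponent is the corresponding redundancy, for every fixed $\epsilon$.

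## 1 Introduction

Compression and hypothesis testing measure the size of a collection of sources in different ways. One counts the extra bits spent because the source is unknown. The other counts the sources that the data can tell apart. Acharya, Das, and Orlitsky [1] showed that the first count and the logarithm of the second have the same growth power for profiles, and remarked that they are close in many other cases. We prove a general law of this kind for independent observations, classical or quantum.

### 1.1 Minimax relative entropy

A *state* is a positive operator of trace one, and diagonal states are ordinary distributions. The relative entropy is $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$, with natural logarithms. The *redundancy* of a collection $\mathcal P$ of states is
$$\overline R(\mathcal P)\stackrel{\rm def}{=}\inf_\sigma\sup_{\rho\in\mathcal P}D(\rho\|\sigma).$$
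It measures the cost of universal compression [1, 13].

A finite set $\mathcal S\subseteq\mathcal P$ is *$\epsilon$-distinguishable* if there are positive operators $T_\rho$, summing to the identity, with $\operatorname{tr}\rho T_\rho\ge1-\epsilon$ for all $\rho\in\mathcal S$. For distributions, these operators form a possibly randomized decision rule. Let $M(\mathcal P,\epsilon)$ be the supremum of the sizes of such sets. The inequalities of Fano and Holevo give
$$(1-\epsilon)\log M(\mathcal P,\epsilon)\le\overline R(\mathcal P)+\log2.\tag{1}$$
We ask when the factor $1-\epsilon$ can be removed and when the inequality can be reversed.

### 1.2 Product states

A *product collection* is any set of states $\rho_1\otimes\cdots\otimes\rho_n$ on $(\mathbb C^d)^{\otimes n}$, where $d\ge2$. The factors may be constrained jointly in any way. Examples are the i.i.d. collections $\mathcal F^n=\{\rho^{\otimes n}:\rho\in\mathcal F\}$, and the outputs of a memoryless channel with classical inputs under an arbitrary codeword constraint.

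In statistical problems the redundancy is typically much smaller than $n$, while $d$ may be much larger. A useful remainder must therefore be small relative to the redundancy itself.

### 1.3 Profiles and spectra

The *profile* of a sample is the multiset of its symbol multiplicities. It is sufficient for properties that do not depend on the labels. The quantum analogue of relabeling is a change of basis, and the invariant properties are those of the spectrum $p$.

A test of the spectrum that must work in every basis can be replaced by *weak Schur sampling*, followed by classical processing [23]. This measurement on $n$ copies returns a partition $\lambda$ of $n$ with probability $f^\lambda s_\lambda(p)$. Here $f^\lambda$ counts standard Young tableaux and $s_\lambda$ is the Schur polynomial. Let $\mathcal Y^n$ be the collection of these distributions as $p$ ranges over all finite probability vectors. Then $M(\mathcal Y^n,\epsilon)$ is the number of spectra that $n$ copies can distinguish.

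### 1.4 Previous results

For smooth parametric models, the view of redundancy as a count of distinguishable distributions is familiar [4]. Metric entropy gives the order of the redundancy under conditions on likelihood ratios [12], and in the Gaussian model [20]. For profiles, [1] placed the redundancy between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^2n)$ and constructed $\exp\Omega(n^{1/3})$ distinguishable distributions. The worst-case redundancy has the same growth power [2].

For a fixed memoryless channel with unrestricted classical inputs, coding theorems and strong converses give $\log M=\overline R+O_\epsilon(\sqrt n)$ [29, 30]. Recent exponential strong converses treat general quantum channels [6, 9], and [9] also works through continuity of Rényi capacities. These results concern rates linear in $n$.

Closest to ours are the second-order Fano inequalities of Liu, van Handel, and Verdú [16] and, for quantum states, of Beigi, Datta, and Rouzé [5]. For every product collection they give
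$$\log M\le\overline R+O\Big(\sqrt{nd\log\tfrac1{1-\epsilon}}+\log\tfrac1{1-\epsilon}\Big).\tag{2}$$
This bound is one-sided, and for fixed $\epsilon$ it gives the leading term only if $\overline R\gg\sqrt{nd}$.

### 1.5 New results

Put $L=3\log(2nd)$. In Theorem 14 we show that every product collection satisfies
$$\big|\log M(\mathcal P,\epsilon)-\overline R(\mathcal P)\big|\le C_\epsilon\Big(\sqrt{L\,\overline R(\mathcal P)}+1\Big).\tag{3}$$
The condition $\overline R\gg\sqrt{nd}$ thus becomes $\overline R\gg\log(nd)$, and a matching lower bound holds. An example shows that neither the condition nor the order of the remainder can be improved in general. For fixed $d$ and $\overline R$ linear in $n$, the remainder in (2) is smaller by a factor of order $\sqrt{\log n}$.

In Theorem 15 we obtain Gaussian tails, with an absolute constant $C$:
$$\sqrt{\overline R}-CL\sqrt{\log\tfrac2\epsilon}\ \le\ \sqrt{\log M(\mathcal P,\epsilon)}\ \le\ \sqrt{\overline R}+CL\sqrt{\log\tfrac2{1-\epsilon}}.\tag{4}$$
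Hence for $0<\eta<1$, every product collection contains at least $e^{(1-\eta)\overline R}$ states that can be distinguished with error $2e^{-c\eta^2\overline R/L^2}$. Among any $e^{(1+\eta)\overline R}$ or more of its states, every measurement identifies some state with at most that probability.

Theorem 16 treats i.i.d. collections on any separable Hilbert space, with no further assumption on the states. For growth rates such as $\log n$ and $n^a$, $0<a<1$, redundancy has that order if and only if $\log M$ does.

In Theorem 21 we resolve the quantum counterpart of the problem in [1], without logarithmic factors:
$$\overline R(\mathcal Y^n)=\Theta(n^{1/3}),\qquad\log M(\mathcal Y^n,\epsilon)=\overline R(\mathcal Y^n)+O_\epsilon\big(n^{4/15}\sqrt{\log n}\big).\tag{5}$$

The proofs of (3) and (4) consider the information that one site adds to all the others. Summed over the sites, it is at most the total information. We show that a site adding little information has little effect on the likelihood operator, even when the states do not commute. Concentration then follows by the entropy method [7]. The comparison of a variance with an entropy increment is in the spirit of the varentropy approach to cutoff for Markov chains [24].

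### 1.6 Outline

Section 2 collects the tools and Section 3 proves that information concentrates. Section 4 derives the bounds on distinguishability, and Section 5 treats spectra. Auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

Throughout, $0<\epsilon<1$. The letters $C,c$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$. Spaces are finite-dimensional except in Lemma 1 and Theorem 16. We write $H$ for von Neumann entropy and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Operators on a subsystem are extended by the identity.

### 2.1 Redundancy

An *ensemble* is a random state $\rho$ with finitely many values. Its mean is $\bar\rho$, and its *Holevo information* is $\chi=\mathbb ED(\rho\|\bar\rho)$.

**Lemma 1** ([27, 28]). *On a separable Hilbert space, $\overline R(\mathcal P)$ is the supremum of $\chi$ over ensembles from $\mathcal P$. A finite collection in finite dimension has an* optimal *ensemble, all of whose values satisfy $D(\rho\|\bar\rho)=\overline R(\mathcal P)$.*

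We also use the Petz divergence $D_{1+s}(\rho\|\sigma)=\frac1s\log\operatorname{tr}\rho^{1+s}\sigma^{-s}$, with $D_1=D$. It is nondecreasing in $s$ and obeys data processing for $-1<s\le1$.

### 2.2 Tests and codes

Let $\rho$ and $\sigma$ have eigenpairs $(r_a,u_a)$ and $(s_b,v_b)$, with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Following [21], let $Z=Z(\rho,\sigma)$ equal $\log(r_a/s_b)$ with probability $r_a|\langle u_a,v_b\rangle|^2$. Then
$$\mathbb EZ=D(\rho\|\sigma),\qquad\mathbb EZ^2=\operatorname{tr}\rho(\log\rho-\log\sigma)^2,\qquad\mathbb Ee^{sZ}=\operatorname{tr}\rho^{1+s}\sigma^{-s}.$$
A *test* is an operator $0\le T\le1$. Part (a) below is due to Li [15].

**Lemma 2.** *(a) For every $\gamma$, some test has $\operatorname{tr}\rho T\ge\Pr(Z\ge\gamma)$ and $\operatorname{tr}\sigma T\le e^{-\gamma}$.*

*(b) If a test has $\operatorname{tr}\rho T\ge p$, and $\Pr(Z>\gamma)\le p/4$, then $\operatorname{tr}\sigma T\ge p^2e^{-\gamma}/4$.*

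**Lemma 3.** *Consider an ensemble from $\mathcal P$. Suppose that, with probability at least $g$, the state $\rho$ has a test with $\operatorname{tr}\rho T_\rho\ge1-\epsilon/16$ and $\operatorname{tr}\bar\rho T_\rho\le\beta$. Then $M(\mathcal P,\epsilon)\ge g\epsilon/(128\beta)$.*

The *information variance* $v$ of an ensemble is the average of $\operatorname{Var}Z(\rho,\bar\rho)$ over its values.

**Lemma 4.** *(a) If the ensemble is uniform on an $\epsilon$-distinguishable set of size $M$, then $\log M\le\chi+C_\epsilon(\sqrt v+1)$.*

*(b) If all values of an ensemble from $\mathcal P$ satisfy $D(\rho\|\bar\rho)\ge r$, then $\log M(\mathcal P,\epsilon)\ge r-C_\epsilon(\sqrt v+1)$.*

### 2.3 Product states

Call a product state *smooth* if all eigenvalues of its factors are at least $1/(2n^2d^2)$.

**Lemma 5.** *There is a channel that maps product states to smooth product states, lowers the Holevo information of any ensemble by at most $2$, and maps $\epsilon$-distinguishable sets injectively to $\frac{1+\epsilon}2$-distinguishable sets.*

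Let $\nu_{-j}$ denote the state $\nu$ with site $j$ traced out. Averaging $\nu$ over the $d^2$ Weyl unitaries at that site gives $\nu_{-j}\otimes1/d$, so $\nu\le d\,\nu_{-j}\otimes1$. Inversion reverses operator order. Hence for $\nu>0$ and any one-site state $\mu\ge1/(2n^2d^2)$,
$$\operatorname{tr}\nu^2(\nu_{-j}\otimes\mu)^{-1}\le2n^2d^3\le e^L/n.\tag{6}$$

Given a product state $\rho$, let $\Pi_j$ be the Hilbert–Schmidt orthogonal projection onto the operators $K\otimes\rho_j^{1/2}$, where $K$ acts on the other sites. The next lemma is a form of the quantum Efron–Stein inequality [10].

**Lemma 6.** *Let $\rho$ be a product state and $K,K_1,\dots,K_n$ be Hermitian, with $K_j$ acting trivially on site $j$. Then*
$$\operatorname{tr}\rho K^2-(\operatorname{tr}\rho K)^2\le\sum_j\operatorname{tr}\rho(K-K_j)^2.$$

Now let $(\rho,\nu)$ be a finitely valued random pair, where $\rho$ is a smooth product state and $\nu>0$ is any state. With $H_j(\nu)=H(\nu)-H(\nu_{-j})$, define
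$$a_j=\mathbb ED(\nu\|\nu_{-j}\otimes\rho_j),\qquad b_j=H_j(\bar\nu)-\mathbb EH_j(\nu).$$
Thus $b_j$ is the information that site $j$ adds in the ensemble $\nu$.

**Lemma 7.** $\ \mathbb ED(\nu\|\rho)\le\sum_ja_j$, *and* $\ \sum_jb_j\le\sum_ja_j+\mathbb E\operatorname{tr}\nu(\log\rho-\log\bar\nu)$.

## 3 Concentration of information

### 3.1 Stability of data processing

The next proof starts from Petz's isometry [25] and the resolvent identity of Carlen and Vershynina [8]. We use them for powers near zero, where the loss is only logarithmic.

**Lemma 8.** *Let $\omega,\tau>0$ be states on a bipartite system, with marginals $\omega_0,\tau_0$ on the first part. Put $\delta=D(\omega\|\tau)-D(\omega_0\|\tau_0)$ and $S=\operatorname{tr}\omega^2\tau^{-1}$. For $\Lambda\ge4$ and real $|z|\le1/\Lambda$,*
$$\big\|(\tau^z\omega^{-z}-\tau_0^z\omega_0^{-z})\,\omega^{1/2}\big\|_2^2\le Cz^2\big(\Lambda\delta+Se^{-\Lambda}\big).$$

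*Proof.* Let $\Delta K=\tau K\omega^{-1}$ and $\xi=\omega^{1/2}$, and define $\Delta_0,\xi_0$ from the marginals in the same way. Both $\Delta$ and $\Delta_0$ are positive for the Hilbert–Schmidt inner product. By cyclicity of the trace, $UK=K\omega_0^{-1/2}\omega^{1/2}$ is an isometry with $U\xi_0=\xi$ and $U^*\Delta U=\Delta_0$. For $t>0$ set
$$w_t=(\Delta+t)^{-1}\xi-U(\Delta_0+t)^{-1}\xi_0.$$
Expanding the inner product gives
$$F(t)\stackrel{\rm def}{=}\langle\xi,(\Delta+t)^{-1}\xi\rangle-\langle\xi_0,(\Delta_0+t)^{-1}\xi_0\rangle=\langle w_t,(\Delta+t)w_t\rangle\ge t\|w_t\|_2^2.$$

Since $D(\omega\|\tau)=-\langle\xi,(\log\Delta)\xi\rangle$, we have $\int_0^\infty F(t)\,dt=\delta$. Also $F(t)\le\langle\xi,\Delta^{-1}\xi\rangle=S$. Finally $\langle\xi_0,\Delta_0\xi_0\rangle=1$, so Jensen's inequality gives $F(t)\le\frac1t-\frac1{1+t}\le t^{-2}$.

For $x>0$ and $|z|<1$,
$$x^z-1=\frac{\sin\pi z}{\pi}\int_0^\infty t^z\Big(\frac1{1+t}-\frac1{x+t}\Big)dt.$$
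The operator in the lemma is $\Delta^z\xi-U\Delta_0^z\xi_0$, which therefore equals $-\frac{\sin\pi z}\pi\int_0^\infty t^zw_t\,dt$. Its norm is at most $|z|\int_0^\infty t^{z-1/2}\sqrt{F(t)}\,dt$.

On $[e^{-\Lambda},e^\Lambda]$ we have $t^z\le e$, and Cauchy–Schwarz bounds this part of the integral by $e\sqrt{2\Lambda\delta}$. By the two pointwise bounds on $F$, the remaining parts are at most $4e\sqrt S\,e^{-\Lambda/2}$ and $4e\,e^{-\Lambda/2}$. Since $S\ge1$, the lemma follows. ∎

**Corollary 9.** *For $|z|\le1/L$,*
$$\mathbb E\big\|(\nu_{-j}^z\nu^{-z}-\bar\nu_{-j}^z\bar\nu^{-z})\nu^{1/2}\big\|_2^2\le Cz^2(Lb_j+1/n),\tag{7}$$
$$\mathbb E\big\|(\rho_j^z\nu_{-j}^z\nu^{-z}-1)\nu^{1/2}\big\|_2^2\le Cz^2(La_j+1/n).\tag{8}$$

*Proof.* Index the values of the pair by $\theta$, with probabilities $\pi_\theta>0$. For (7), take $\omega=\bigoplus_\theta\pi_\theta\nu_\theta$ and $\tau=\bigoplus_\theta\pi_\theta(\nu_\theta)_{-j}\otimes1/d$, and trace out $\theta$. Then $\delta=b_j$, and the scalar $d^{-z}$ lies in $[1/e,e]$. For (8), take $\omega=\nu$ and $\tau=\nu_{-j}\otimes\rho_j$, trace out everything, and average. In both cases use $\Lambda=L$ and (6). ∎

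### 3.2 The variance

**Lemma 10.** *Every ensemble of smooth product states has $v\le C(L\chi+1)$.*

*Proof.* Take $\nu=\rho$. Then $a_j=0$, and Lemma 7 gives $\sum_jb_j\le\chi$. Let $K=\log\rho-\log\bar\rho$ and $K_j=\log\rho_{-j}-\log\bar\rho_{-j}$. Dividing (7) by $z^2$ and letting $z\to0$ yields
$$\mathbb E\operatorname{tr}\rho(K-K_j)^2\le C(Lb_j+1/n).$$
Sum over $j$ and apply Lemma 6. ∎

### 3.3 Exponential moments

For an ensemble of smooth product states and $|s|\le1/2$, the *Augustin information* is
$$J(s)=\min_\sigma\mathbb ED_{1+s}(\rho\|\sigma),\qquad J(0)=\chi.$$
We need two auxiliary facts. The fixed-point equation in the first is known [19]. The second uses the comparison of relative entropy with Hellinger distance, as in [11].

**Lemma 11.** *$J$ is continuous. For $s\ne0$, a minimizer $\sigma$ exists, is positive definite, and satisfies*
$$\sigma=\mathbb E\,\frac{\sigma^{-s/2}\rho^{1+s}\sigma^{-s/2}}{\operatorname{tr}\rho^{1+s}\sigma^{-s}}.$$

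**Lemma 12.** *Let $\rho$ be a smooth product state, let $\zeta$ be invertible with $\|\zeta\|_2=1$, and put $\nu=\zeta\zeta^*$. For every $\Lambda\ge0$,*
$$D(\nu\|\nu_{-j}\otimes\rho_j)\le16(2+\Lambda)\|(1-\Pi_j)\zeta\|_2^2+e^{L-\Lambda}/n.$$

**Theorem 13.** *For every ensemble of smooth product states and $|s|\le c/L^2$,*
$$|J(s)-\chi|\le C\big(|s|L^2\chi+1\big).$$

*Proof.* Fix $s\ne0$ and a minimizer $\sigma$. For each value $\rho$, define
$$\kappa(u)=\log\operatorname{tr}\rho^{1+u}\sigma^{-u},\qquad\zeta=e^{-\kappa(s)/2}\sigma^{-s/2}\rho^{(1+s)/2},\qquad\nu=\zeta\zeta^*.$$
Lemma 11 says that $\bar\nu=\sigma$. Write $a=\sum_ja_j$, $b=\sum_jb_j$, and
$$\Gamma=\mathbb E[s\kappa'(s)-\kappa(s)],\qquad N=\sum_j\mathbb E\|(1-\Pi_j)\zeta\|_2^2,\qquad X=\mathbb E\operatorname{tr}\nu(\log\rho-\log\sigma).$$
Since $\kappa$ is convex and $\kappa(0)=0$, we have $\Gamma\ge0$. Holding $\sigma$ fixed shows that the upper right derivative of $J$ at $s$ is at most $\Gamma/s^2$. We now bound $\Gamma$.

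*Step 1: reduction to single sites.* Differentiation gives $\kappa'(s)=\operatorname{tr}\zeta^*\zeta\log\rho-\operatorname{tr}\nu\log\sigma$. Hence $\mathbb E\kappa'(s)=X+m$, where
$$m=\sum_j\mathbb E\langle\zeta,[\zeta,\log\rho_j]\rangle.$$
The map $K\mapsto[K,\log\rho_j]$ is self-adjoint, has norm at most $L$, and vanishes on the range of $\Pi_j$. Therefore $|m|\le LN$.

The Golden–Thompson inequality and the Gibbs variational principle give
$$\kappa(s)\ge\log\operatorname{tr}e^{(1+s)\log\rho-s\log\sigma}\ge s\operatorname{tr}\nu(\log\rho-\log\sigma)-D(\nu\|\rho).$$
Thus $\Gamma\le\mathbb ED(\nu\|\rho)+sm$. Also $\mathbb E\kappa(s)=sJ(s)$, so $X=J(s)+\Gamma/s-m$. Lemma 7 now gives
$$\Gamma\le a+LN,\qquad b\le a+J(s)+\Gamma/|s|+LN.\tag{9}$$

*Step 2: bounding $a$.* Apply Lemma 12 with $\Lambda=L+2\log(1/|s|)$ and sum over $j$:
$$a\le C\Lambda N+s^2.\tag{10}$$

*Step 3: bounding $N$.* Let $z=-s/2$. Because $\rho$ is a product,
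$$\rho_j^z\sigma_{-j}^z\sigma^{-z}\zeta=e^{-\kappa(s)/2}\big(\sigma_{-j}^z\rho_{-j}^{1/2-z}\big)\otimes\rho_j^{1/2},$$
which lies in the range of $\Pi_j$. We have $\|K\zeta\|_2=\|K\nu^{1/2}\|_2$ for every $K$, and $\rho_j^z$ has operator norm at most $e$. Consequently
$$\begin{aligned}\|(1-\Pi_j)\zeta\|_2&\le\|(\rho_j^z\sigma_{-j}^z\sigma^{-z}-1)\nu^{1/2}\|_2\\&\le e\,\|(\sigma_{-j}^z\sigma^{-z}-\nu_{-j}^z\nu^{-z})\nu^{1/2}\|_2+\|(\rho_j^z\nu_{-j}^z\nu^{-z}-1)\nu^{1/2}\|_2.\end{aligned}$$
Since $\sigma=\bar\nu$, Corollary 9 applies to both terms and yields
$$N\le Cs^2\big(L(a+b)+1\big).\tag{11}$$

*Step 4: combining the bounds.* Put $Y=\Lambda N+s^2$. By (9) and (10), $\Gamma\le CY$ and $a+b\le J(s)+CY/|s|$. Then (11) gives
$$Y\le Cs^2L\Lambda\,(J(s)+1)+C|s|L\Lambda\,Y.$$
Now $|s|L\Lambda\le|s|L^2+2L\sqrt{|s|}\le c+2\sqrt c$. For small $c$, the last term is at most $Y/2$, and so
$$\Gamma/s^2\le CL\big(L+\log(1/|s|)\big)(J(s)+1).$$

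The function $J$ is continuous and nondecreasing. Integrate this bound on its upper right derivative on either side of zero, and use $u\log(1/u)\le uL+e^{-L}$:
$$\Big|\log\frac{J(s)+1}{\chi+1}\Big|\le C\big(|s|L^2+Le^{-L}\big).$$
The right side is bounded by a constant, so $|J(s)-\chi|\le C(|s|L^2+Le^{-L})(\chi+1)$. Finally $\chi\le n\log d$ gives $Le^{-L}(\chi+1)\le C$. ∎

## 4 Redundancy and distinguishability

### 4.1 Fixed error

**Theorem 14.** *Every product collection on $(\mathbb C^d)^{\otimes n}$ satisfies (3).*

*Proof.* For the upper bound, pass a distinguishable set through the channel of Lemma 5. Its uniform ensemble has $\chi\le\overline R(\mathcal P)$. Apply Lemmas 10 and 4(a).

For the lower bound, pass $\mathcal P$ through the same channel, which cannot increase $M$ or $\overline R$. By Lemmas 1 and 5, the image has a finite subcollection of redundancy at least $\overline R(\mathcal P)-3$. Apply Lemmas 10 and 4(b) to its optimal ensemble. ∎

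The remainder is necessary even for classical i.i.d. collections. Let $w\le n\le q$. For $x\in[q]^w$, let $P_x$ give mass $1/n$ to each of the $w$ symbols $(i,x_i)$, and the remaining mass to a common blank. Here $d=wq+1$, so $L=\Theta(\log q)$.

Under the uniform ensemble, $Z=W\log q$, where $W$ is the number of distinct indices $i$ observed. Its law does not depend on $x$. Hence $\overline R=\mathbb EW\log q=\Theta(wL)$. Splitting the probability of a correct decision according to whether $Z>\gamma$ gives
$$\Pr(Z\le\gamma)-\epsilon\le e^\gamma/M.$$

If $w\to\infty$ and $w=o(n)$, Poisson approximation puts $W$ within total variation $o(1)$ of a binomial variable with parameters $w$ and $1-1/e$. Their means also differ by $o(1)$. For every $\epsilon<1/2$, the central limit theorem then gives
$$\log M\le\overline R-\Omega_\epsilon\Big(\sqrt{L\overline R}\Big).$$
If instead $w$ is fixed, then $\Pr(Z=0)\to e^{-w}$, and $M$ stays bounded for $\epsilon<e^{-w}$. So the condition $\overline R/L\to\infty$ cannot be replaced by any fixed lower bound on this ratio.

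### 4.2 Gaussian tails

**Theorem 15.** *Every product collection on $(\mathbb C^d)^{\otimes n}$ satisfies (4). For a particular distinguishable set, the upper bound holds with $\overline R$ replaced by the Holevo information of the uniform ensemble on that set.*

*Proof.* *Upper bound.* Let $t=\log\frac2{1-\epsilon}$, and consider an $\epsilon$-distinguishable set of size $M$. After smoothing by Lemma 5, each state is identified with probability at least $e^{-t}$, and $\chi$ has not increased. For $0<s\le1$ and any state $\sigma$, data processing gives
$$D_{1+s}(\rho\|\sigma)\ge-\log\operatorname{tr}\sigma T_\rho-2t/s.$$
Average over the set. Since $\sum_\rho\operatorname{tr}\sigma T_\rho=1$, Jensen's inequality yields $\log M\le J(s)+2t/s$. Choose
$$s=\min\Big\{c/L^2,\ \sqrt{t/(L^2\chi)}\Big\}.\tag{12}$$
Theorem 13 gives $\log M\le\chi+CL\sqrt{\chi t}+CL^2t$, which implies the claim.

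*Lower bound.* Let $t=\log\frac2\epsilon$. As before, take a finite smoothed subcollection whose optimal ensemble has $\overline R-3\le\chi\le\overline R$. Define $s$ by (12), and let $J$ refer to this ensemble.

For every $\sigma$, some member satisfies $\operatorname{tr}\rho^{1-s}\sigma^s\le e^{-sJ(-s)}$. The trace is continuous and concave in $\sigma$. The minimax theorem therefore supplies a second ensemble on the same members with
$$\mathbb E\operatorname{tr}\rho^{1-s}\sigma^s\le e^{-sJ(-s)}\quad\text{for all }\sigma.$$

Take $\sigma$ to be the mean of the second ensemble, and put $\gamma=J(-s)-\frac1s\log\frac{32}\epsilon$. By Markov's inequality, $\Pr(Z<\gamma)$ averages to at most $\epsilon/32$. It is thus at most $\epsilon/16$ for at least half the mass of the ensemble. Lemmas 2(a) and 3 give $\log M\ge\gamma-\log(256/\epsilon)$. By Theorem 13,
$$\overline R\le\log M+CL\sqrt{\overline R\,t}+CL^2t.$$
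Solving for $\sqrt{\overline R}$ completes the proof. ∎

We do not know whether $L$ in (4) can be replaced by $\sqrt L$ for noncommuting states.

### 4.3 Arbitrary i.i.d. collections

Without a bound on the dimension, one rare observation may carry much of the information. Taking more copies makes such an observation likely. This is enough to compare orders of growth.

**Theorem 16.** *Let $\mathcal F$ be any collection of states on a separable Hilbert space. Fix $\epsilon$ and write $M_n=M(\mathcal F^n,\epsilon)$. Then*
$$\overline R(\mathcal F^n)\le C_\epsilon\Big(1+\sum_{j\ge0}2^{-j}\log M_{2^jn}\Big).\tag{13}$$
*Suppose $g$ is nondecreasing and unbounded, with $g(2n)\le\alpha g(n)$ for some $\alpha<2$ and all large $n$. Then $\overline R(\mathcal F^n)=\Theta(g(n))$ if and only if $\log M_n=\Theta(g(n))$.*

*Proof.* For (13), assume that all $M_{2^jn}$ are finite. By Lemma 1 it suffices to treat finite $\mathcal F$. We may also assume finite dimension. Indeed, truncating each copy by a channel cannot increase any $M_k$, and lower semicontinuity recovers the Holevo information as the truncations converge.

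Take an optimal ensemble for $\mathcal F^n$, and put $\gamma_j=\log M_{2^jn}+\log(2^{2j+9}/\epsilon)$. Let $G_j$ be the set of its values for which
$$\Pr(Z\ge\gamma_j)\ge2^{-j}\log(16/\epsilon).$$
For such a value, run the test of Lemma 2(a) on each of $2^j$ blocks of $n$ copies, and accept if any block accepts. This accepts the true state with probability at least $1-\epsilon/16$. By the union bound, it accepts the ensemble mean on $2^jn$ copies with probability at most $2^je^{-\gamma_j}$.

Lemma 3 shows that $G_j$ has probability at most $2^{-j-2}$. Hence some value lies in no $G_j$. For this value,
$$\overline R(\mathcal F^n)=\mathbb EZ\le\gamma_0+\sum_j\gamma_{j+1}\Pr(Z\ge\gamma_j)\le\gamma_0+\log\frac{16}\epsilon\sum_j2^{-j}\gamma_{j+1}.$$
This proves (13).

If $\log M_n=\Theta(g(n))$, then (1) and (13) give $\overline R(\mathcal F^n)=\Theta(g(n))$. Conversely, assume the latter. Then (1) gives $\log M_n=O(g(n))$, so the terms with $j>k$ in (13) total $O((\alpha/2)^kg(n))$. For a large fixed $k$, this forces $\log M_{2^kn}=\Omega(g(n))$. Monotonicity of $M_n$ and the condition on $g$ give $\log M_n=\Omega(g(n))$. ∎

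Pairwise distances cannot replace distinguishability in such a comparison. Let $P_1,\dots,P_k$ each put mass $1/n$ on a private symbol. Let $P'_i$ spread mass $2/n$ uniformly over $\{x\in\{0,1\}^k:x_i=1\}$. Put all remaining mass on a common blank. The two families have identical pairwise $\ell_1$ and Hellinger distances. Yet their length-$n$ redundancies are at least $(1-1/e)\log k$ and at most $2\log2$, respectively.

## 5 Spectra

Write $R_n=\overline R(\mathcal Y^n)$ and $M_n=M(\mathcal Y^n,\epsilon)$. We use three standard facts [17, 23].

1. The partition can be generated from the profile of $n$ draws from $p$, by a random map that does not depend on $p$. This is the expansion of $s_\lambda$ in monomial symmetric functions.
2. The measurements on the first $m-1$ copies and on all $m$ copies commute. Their outcomes $\mu,\lambda$ differ by one box and have joint probability $f^\mu s_\lambda(p)$. The law of $\mu$ given $\lambda$ is therefore free of $p$, so $R_m$ and $M_m$ are nondecreasing.
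3. Split the eigenvalues into groups, draw multinomial sample sizes for the groups, and draw a partition independently from each normalized group. The partition for $p$ can be generated from these by a random map free of $p$. This is the Littlewood–Richardson rule.

### 5.1 Upper bound

We bin the eigenvalues and flatten each bin, as in [1]. The average over permutations used there becomes an average over unitaries, a second-moment calculation of the kind used in [22]. Each bin then contributes a bounded divergence, however many eigenvalues it contains.

**Lemma 17.** $R_n=O(n^{1/3})$.

*Proof.* Merge the eigenvalues below $n^{-4}$ into groups with masses in $[n^{-4},2n^{-4})$, and add any leftover mass to another eigenvalue. This changes the profile with probability at most $2n^{-2}$. By Fact 1, the partitions can be coupled with the same error. There are at most $2^n$ partitions, so by Fano's inequality the information of any ensemble changes by $O(1)$. We may thus assume that all $p_i\ge n^{-4}$.

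Place the numbers $np_i$ in the bins $(2^{-k-1},2^{-k}]$, $k\ge0$, and $(j^2,(j+1)^2]$, $j\ge1$. The squared width of each bin is at most nine times its left endpoint. The number of nonempty bins is $B=O(n^{1/3})$, and $B\le n$ for large $n$.

Let a nonempty bin $b$ hold $m_b$ eigenvalues of total mass $w_b$. Put
$$A_b=\lceil\sqrt{nw_b}\,\rceil^2,\qquad A=\sum_bA_b,\qquad q_b=A_b/A.$$
Since $(A_b-nw_b)^2\le4A_b$, we have $\sum_b(nw_b)^2/A_b\le2n+4B-A$. It follows that $A\le6n$, that $q_b\ge w_b/6$, and that
$$\sum_b\frac{w_b^2}{q_b}\le\frac{A(2n+4B-A)}{n^2}\le1+\frac{8B}n.$$

Let $\rho=\operatorname{diag}(p)$, and let $\sigma$ be the scalar $q_b/m_b$ on block $b$. Let $U$ have independent Haar unitary blocks $U_b$. The state $\Omega=\mathbb E(U\rho U^*)^{\otimes n}$ gives the same partition law as $\rho^{\otimes n}$. The divergence between the partition laws of $\rho$ and $\sigma$ is therefore at most
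$$D_2(\Omega\|\sigma^{\otimes n})=\log\mathbb E\big(\operatorname{tr}\rho U\rho U^*\sigma^{-1}\big)^n\le8B+\sum_b\log\mathbb Ee^{Y_b}.$$
Here we used $x^n\le e^{n(x-1)}$ for $x\ge0$, and
$$Y_b=\frac{nm_b}{q_b}\operatorname{tr}(\delta_bU_b\delta_bU_b^*),$$
where $\delta_b$ is the traceless part of block $b$ of $\rho$.

The variable $Y_b$ has mean zero. Its Hilbert–Schmidt Lipschitz constant is at most
$$2\sqrt{m_b}\,\frac{nm_b}{q_b}\|\delta_b\|_{\rm op}^2\le108\sqrt{m_b}.$$
A centered $\ell$-Lipschitz function $Y$ of an $m\times m$ Haar unitary satisfies $\log\mathbb Ee^Y\le C\ell^2/m$, by the logarithmic Sobolev inequality in [18]. The divergence is thus $O(B)$.

It remains to count the spectra of the states $\sigma$. The dyadic bins allow $e^{O(\log^2n)}$ choices. If the $j$th square bin holds $m_j\ge1$ eigenvalues, then $A_j$ has at most $\sqrt{m_j}+2\le\binom{m_j+2}2$ possible values. Moreover $\sum_jj^2m_j\le n$. For every $\beta>0$, the square bins therefore allow at most
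$$e^{\beta n}\prod_{j\ge1}(1-e^{-\beta j^2})^{-3}\le\exp\big(\beta n+C\beta^{-1/2}\big)$$
choices, where the inequality compares the logarithm of the product with an integral. Take $\beta=n^{-2/3}$. The uniform mixture of all the resulting partition laws has redundancy $O(n^{1/3})$. ∎

### 5.2 Lower bound

As in [1], we index spectra by an error-correcting code. The additional difficulty is that the rows of the partition repel each other.

**Lemma 18.** *For every fixed $\epsilon$ and all large $n$, $\log M_n\ge cn^{1/3}$.*

*Proof.* Let $k=2\lfloor c_0n^{1/3}\rfloor$ for a small constant $c_0$, and let $g=2n/(k(3k-1))$. For $b\in\{\pm1\}^k$ with sum zero, define a spectrum by
$$np_i=x_i=g(2k-i+b_i/4),\qquad1\le i\le k.$$
These numbers decrease and sum to $n$. Put $\ell_i=\lambda_i+k-i$. The formulas of Frobenius and Weyl give
$$f^\lambda s_\lambda(p)=\frac{n!}{n^n}\cdot\frac{\det(x_i^{\ell_j})}{\prod_i\ell_i!}\prod_{i<j}\frac{\ell_i-\ell_j}{x_i-x_j}.$$
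The matrix is totally positive, so its determinant is at most the product of its diagonal entries [26]. Apply $y\le e^{y-1}$ to each ratio in the last product. With $h_i=\sum_{j\ne i}1/(x_i-x_j)$,
$$f^\lambda s_\lambda(p)\le e\sqrt n\prod_ie^{h_i(\ell_i-x_i)}\,\frac{e^{-x_i}x_i^{\ell_i}}{\ell_i!}.\tag{14}$$

Each term of $gh_i$ differs from $1/(j-i)$ by at most $1/(j-i)^2$. Hence
$$|gh_i|\le5+\Big|\log\frac{k+1-i}i\Big|,\qquad\sum_i(gh_i)^2\le Ck.$$
A Poisson variable $Y$ of mean $x$ has $\mathbb Ee^{t(Y-x)}\le e^{xt^2}$ for $|t|\le1$. Take $u=32/g$, so that $|h_i|+u\le1$ for large $n$. Use (14), the inequality $e^{u|y|}\le e^{uy}+e^{-uy}$, and $x_i\le2gk$ to obtain
$$\Pr\big(\|\ell-x\|_1\ge gk/16\big)\le e\sqrt n\,e^{-2k}2^k\exp\Big(\sum_ix_i(|h_i|+u)^2\Big)\le e\sqrt n\,e^{-k+Ck^2/g}.$$
This tends to zero when $c_0$ is small enough.

The Gilbert–Varshamov bound gives $e^{\Omega(k)}$ binary words of length $k/2$ at mutual distance at least $k/8$. Encode their bits as $(+1,-1)$ and $(-1,+1)$. The resulting vectors $x$ are at least $gk/8$ apart in $\ell_1$. Choosing the one nearest to $\ell$ therefore has vanishing error. ∎

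### 5.3 The leading term

Discarding the eigenbasis destroys the product structure required by Lemma 7. We replace that lemma by an average over nearby sample sizes.

**Lemma 19.** *For $1\le n<N$, let $v^*=1+\frac N{N-n}R_N\log N$. Then*
$$\log M_n\le R_N+C_\epsilon\sqrt{v^*},\qquad\log M_N\ge R_n-C_\epsilon\sqrt{v^*}.$$

*Proof.* Fix a finite prior on spectra. Let $I_m$ be the information in the partition of size $m$, and let $Z_m$ be its log-likelihood ratio against the mixture. Some $m\in(n,N]$ has $I_m-I_{m-1}\le R_N/(N-n)$.

View $Z_m$ as an observable measured in $\rho^{\otimes m}$, setting it to zero on impossible outcomes. Lemma 6, permutation symmetry, and Fact 2 bound the information variance at size $m$ by $m\,\mathbb E(Z_m-Z_{m-1})^2$.

Let $\omega$ be the joint law of the spectrum, the partition of size $m-1$, and the row of the next box. Let $\tau$ replace that row by an independent uniform element of $[m]$. Trace out the spectrum. In Lemma 8 we then have $\delta=I_m-I_{m-1}$ and $S\le m$. Letting $z\to0$, and treating zero probabilities by a limit, gives
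$$\mathbb E(Z_m-Z_{m-1})^2\le C\big(\Lambda(I_m-I_{m-1})+me^{-\Lambda}\big).$$
With $\Lambda=4+2\log N$, the information variance at size $m$ is at most $Cv^*$.

For the first claim, take the prior uniform on a largest distinguishable set at size $n$. This set remains distinguishable at size $m$, so Lemma 4(a) applies.

For the second, take an optimal prior at size $n$ for a finite subcollection of redundancy at least $R_n-1$. By data processing, each of its members has divergence at least $R_n-1$ from the mixture at size $m$. Apply Lemma 4(b) and $M_N\ge M_m$. ∎

**Lemma 20.** *If $6\log N\le k\le N/3$, then $R_N\le R_{N-k}+R_{3k}+C\log N$.*

**Theorem 21.** *For every fixed $0<\epsilon<1$, the two statements in (5) hold.*

*Proof.* Lemmas 17 and 18, together with (1), give $R_n=\Theta(n^{1/3})$. Let $k=\lceil n^{4/5}\rceil$. By Lemmas 17 and 20, both $R_{n-k}$ and $R_{n+k}$ are within $O(n^{4/15})$ of $R_n$. Apply Lemma 19 to the pairs $(n,n+k)$ and $(n-k,n)$. In both cases $v^*=O(n^{8/15}\log n)$. ∎

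## Appendix

**Proof of Lemma 2.** (a) For $r_a>0$, let $P_a$ project onto the eigenvectors of $\sigma$ with eigenvalue at most $e^{-\gamma}r_a$. Let $T$ project onto the span of the vectors $P_au_a$. Then $\|(1-T)u_a\|\le\|(1-P_a)u_a\|$, which gives the first inequality. Orthonormalize the vectors $P_au_a$ in increasing order of $r_a$. Any vector produced at step $a$ lies in the range of $P_a$, so $\operatorname{tr}\sigma T\le e^{-\gamma}\sum_ar_a$.

(b) Write $p'=\operatorname{tr}\rho T=\sum_{a,b}r_a\langle u_a,Tv_b\rangle\langle v_b,u_a\rangle$. Split the sum according to whether $r_a>e^\gamma s_b$. Cauchy–Schwarz and $T^2\le T$ give
$$p'\le\sqrt{p'\Pr(Z>\gamma)}+\sqrt{e^\gamma\operatorname{tr}\sigma T}.$$
The first term is at most $p'/2$. ∎

**Proof of Lemma 3.** Let $m=\lfloor g\epsilon/(64\beta)\rfloor$. The claim is trivial if $m=0$. Otherwise draw $2m$ independent states, conditioned on having the stated test. Their mean is at most $\bar\rho/g$.

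Decode with the square-root measurement formed from their tests. By the Hayashi–Nagaoka inequality [14], the error for the $i$th state $\rho$ is at most
$$2\operatorname{tr}\rho(1-T_i)+4\sum_{l\ne i}\operatorname{tr}\rho T_l.$$
Its expectation is at most $\epsilon/8+8m\beta/g\le\epsilon/4$. For some draw, at least $m$ states therefore have error at most $\epsilon/2$. They are distinct because $\epsilon/2<1/2$. Finally $m\ge g\epsilon/(128\beta)$. ∎

**Proof of Lemma 4.** Write $v_\rho=\operatorname{Var}Z(\rho,\bar\rho)$.

(a) By Chebyshev's inequality, Lemma 2(b) applies with $p=1-\epsilon$ and $\gamma_\rho=D(\rho\|\bar\rho)+2\sqrt{v_\rho/p}$. Summing over the set and using Jensen's inequality gives
$$1\ge\frac{p^2}4\sum_\rho e^{-\gamma_\rho}\ge\frac{p^2}4M\exp\Big(-\chi-2\sqrt{v/p}\Big).$$

(b) At least half the mass has $v_\rho\le2v$. For these states, $\Pr(Z<\gamma)\le\epsilon/16$ when $\gamma=r-\sqrt{32v/\epsilon}$. Apply Lemmas 2(a) and 3. ∎

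**Proof of Lemma 5.** Independently replace each site by the maximally mixed state with probability $1/(2n^2d)$. This channel is injective and makes product states smooth. Its output has the form $(1-\eta)\rho+\eta\rho'$, with a fixed $\eta\le1/(2nd)$. Success probabilities thus fall by at most half.

The entropy of a mixture of two states exceeds the corresponding average entropy by between $0$ and $\log2$. The new Holevo information is therefore at least $(1-\eta)\chi-\log2$. Since $\chi\le n\log d$, this is at least $\chi-2$. ∎

**Proof of Lemma 6.** The projections $\Pi_j$ commute, and their product projects onto $\rho^{1/2}$. The variance is therefore
$$\Big\|\Big(1-\prod_j\Pi_j\Big)K\rho^{1/2}\Big\|_2^2\le\sum_j\|(1-\Pi_j)K\rho^{1/2}\|_2^2.$$
Since $K_j\rho^{1/2}$ lies in the range of $\Pi_j$, the $j$th term is at most $\|(K-K_j)\rho^{1/2}\|_2^2$. ∎

**Proof of Lemma 7.** Strong subadditivity and the chain rule give $\sum_jH_j(\omega)\le H(\omega)$ for every state $\omega$. Also $a_j=-\mathbb EH_j(\nu)-\mathbb E\operatorname{tr}\nu\log\rho_j$. Summing over $j$ and taking $\omega=\nu$ proves the first claim. For the second, take $\omega=\bar\nu$:
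$$\sum_j(b_j-a_j)=\sum_jH_j(\bar\nu)+\mathbb E\operatorname{tr}\nu\log\rho\le H(\bar\nu)+\mathbb E\operatorname{tr}\nu\log\rho.\qquad∎$$

**Proof of Lemma 11.** The objective is the supremum over $\eta>0$ of the jointly continuous functions obtained by replacing $\sigma$ with $\sigma+\eta1$. It is therefore lower semicontinuous in $(s,\sigma)$. By compactness, the minimum is attained and $J$ is lower semicontinuous.

For $s\ge0$, a singular $\sigma$ gives an infinite value. For $s<0$, moving mass $\eta$ to a vector in its kernel raises each trace by $\Omega(\eta^{|s|})-O(\eta)$, which improves the objective. So minimizers are positive definite. At such a point the objective is continuous in $s$, and hence $J$ is also upper semicontinuous.

For $s\ne0$, put $A=\mathbb E[\rho^{1+s}/\operatorname{tr}\rho^{1+s}\sigma^{-s}]$. The minimizer $\sigma$ is a critical point of $\tau\mapsto\operatorname{tr}A\tau^{-s}$ on the states. Unitary variations show that $A$ commutes with $\sigma$. Varying the eigenvalues in a common eigenbasis shows that $A$ is proportional to $\sigma^{1+s}$. Since $\operatorname{tr}A\sigma^{-s}=1$, they are equal. This is the stated equation. ∎

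**Proof of Lemma 12.** Let $r=\|(1-\Pi_j)\zeta\|_2$ and $h(\omega,\tau)=\|\omega^{1/2}-\tau^{1/2}\|_2$. There is a $K$ with $\|K\|_2=1$ and
$$\|\zeta-K\otimes\rho_j^{1/2}\|_2^2=2-2\sqrt{1-r^2}\le2r^2.$$
The Araki–Yamagami inequality [3] states that $h(AA^*,BB^*)\le\sqrt2\|A-B\|_2$. Thus $h(\nu,KK^*\otimes\rho_j)\le2r$. Data processing for $D_{1/2}$ gives $h(\nu_{-j},KK^*)\le2r$. With $\tau=\nu_{-j}\otimes\rho_j$, the triangle inequality yields $h(\nu,\tau)\le4r$.

For every $x>0$,
$$x-1-\log x\le\big(2+\max\{0,\log(1/x)\}\big)(1-\sqrt x)^2\le(2+\Lambda)(1-\sqrt x)^2+e^{-\Lambda}/x.$$
To check the first inequality, put $y=\sqrt x$. Use $y-1-\log y\le(y-1)^2/2$ for $y\ge1$, and $-\log y\le(1/y-y)/2$ for $y\le1$. The second follows from $\log(1/x)\le\Lambda+e^{-\Lambda}/x$.

Substitute $x=e^{-Z(\nu,\tau)}$ and take expectations:
$$D(\nu\|\tau)\le(2+\Lambda)h(\nu,\tau)^2+e^{-\Lambda}\operatorname{tr}\nu^2\tau^{-1}.$$
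Now apply (6). ∎

**Proof of Lemma 20.** Split the eigenvalues into three groups: the longest initial segment of mass at most $2k/N$, the next eigenvalue, and the rest. By Fact 3, it suffices to encode their three partitions. The middle one is a single row.

Encode the sizes $N_1,N_3$ of the other two uniformly. Then use a minimax distribution for each partition of the given size. The redundancy is at most
$$2\log(N+1)+\mathbb ER_{N_1}+\mathbb ER_{N_3}.$$
The first group has mass at most $2k/N$, and the first two together have mass greater than $2k/N$. By Chernoff's bounds, $N_1\le3k$ and $N_3\le N-k$ except with probability $2e^{-k/6}\le2/N$. The claim follows because $R_m$ is nondecreasing and $R_m\le m$. ∎
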